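# When does one more component increase the likelihood? Constrained mixtures of elliptically-symmetric distributions and self-decomposability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of elliptically-symmetric distributions are fitted by maximum likelihood, under an eigenratio constraint, to a distribution $P$ outside the model. It is investigated whether an additional component must strictly improve the fit. For regular Gaussian variance mixture families and any fixed value of the constraint, this is shown to hold for all $P$ in all dimensions if and only if the variance mixing law is self-decomposable and not a point mass. It therefore holds for Student-t components and fails for Gaussian ones. For families that are not self-decomposable, such as the logistic and the contaminated Gaussian, it can fail in samples too: for suitable $P$ outside the model, almost surely all components of the estimator coincide in all large samples.

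## 1 Introduction

In model-based clustering, mixtures are usually fitted with several numbers of components $K$, and the maximized log-likelihoods are compared. These values cannot decrease with $K$. If the underlying distribution $P$ is not a mixture of the assumed kind, there is always something left to fit, so one would expect every further component to bring a strict gain. We ask whether this is true. A failure will be called a *plateau*.

Our setting is that of Coretto and Hennig [7]. The components belong to a family of elliptically-symmetric distributions (ESD), and $P$ is arbitrary. An eigenratio constraint (ERC) bounds the ratio between any two eigenvalues of the scatter matrices by a constant $\gamma$; see [10, 8] for the Gaussian case. Let $L_K(P)$ be the largest expected log-likelihood with $K$ components. The consistency theory in [7] requires $L_{K-1}(P)<L_K(P)$ (Assumption 5 there; compare A2 in [6]). This compares two global nonconvex optimization problems, and [7] gives no criterion for it.

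Strict improvement is elementary for $K$-means. For mixtures it is classical when $P$ is itself a mixture of the available components: Leroux [13] proved it, and consistency of order tests against such alternatives is treated in [15]. The reason can be seen from Lindsay's gradient function [14]: if no single new component improves a fit, then no mixture of such components does. This does not settle our question. Under the ERC a new component cannot be much narrower than those already present, and a general $P$ cannot be approximated by mixtures of such components. For misspecified models, Cai, Campbell and Broderick [5] showed that the posterior number of components diverges. That result compares a given $K$ with arbitrarily large numbers of components, and it does not compare $K$ with $K+1$.

The answer depends on self-decomposability, a property from the theory of infinitely divisible laws. We are not aware of an earlier result relating it to plateaus. There are three contributions.

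(i) For Gaussian variance mixture families with a nonconstant self-decomposable mixing variable, there is no plateau, whatever $P$, $K$, $\gamma$ and the dimension $p$. This covers Student-t mixtures, for which the assumption of [7] becomes automatic under mild conditions unless $P$ is exactly a mixture with fewer components.

(ii) For Gaussian components, plateaus exist exactly if $p\ge2$ or $\gamma=1$, and they can be arbitrarily long. For families that are not self-decomposable we construct arbitrarily long plateaus that persist in samples.

(iii) These results combine into necessary and sufficient conditions (Theorem 6). One is for Gaussian variance mixtures with arbitrary fixed $\gamma$. Another is for general ESDs in a fixed dimension when the constraint is inactive.

Section 2 fixes the notation. Section 3 proves strict improvement, and Sections 4 and 5 construct plateaus for populations and for samples. Section 6 gives the characterizations and applies them to specific models. Section 7 concludes.

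## 2 Mixtures of elliptically symmetric distributions and plateaus

Let $Y\in\mathbb R^p$ have density $g(\|x\|^2)$ and characteristic function $\varphi(\|\xi\|^2)$. The vector $Y^{(d)}$ of its first $d$ coordinates has the same $\varphi$. For $\kappa=(\mu,\Sigma)$ with $\Sigma$ positive definite, the density of $\mu+\Sigma^{1/2}Y$ is

$$
f_\kappa(x)=f(x;\mu,\Sigma)=\det(\Sigma)^{-1/2}g\big((x-\mu)^{\mathsf T}\Sigma^{-1}(x-\mu)\big).
$$

The following is assumed throughout.

**Assumption 1.** $g$ is continuous, positive and non-increasing on $[0,\infty)$, and $\mathrm E[\log g(\|Y\|^2)]>-\infty$.

The family is a *Gaussian variance mixture* if $Y\overset d=\sqrt W Z$, where $Z$ is standard Gaussian and $W>0$ is independent of $Z$. In that case $\varphi(\lambda)=\mathrm E[e^{-\lambda W/2}]$ and $g(y)=\mathrm E[(2\pi W)^{-p/2}e^{-y/(2W)}]$.

### 2.1 The maximum likelihood functional

Let $\theta$ collect the parameters of

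$$
\psi_\theta=\sum_{k=1}^K\pi_kf(\cdot\,;\mu_k,\Sigma_k),\qquad \pi_k>0,\quad\sum_{k=1}^K\pi_k=1 .
$$

Write $\lambda_{\min}(\theta)$ and $\lambda_{\max}(\theta)$ for the extreme eigenvalues among all $\Sigma_k$. For fixed $\gamma\ge1$, let $\Theta_K$ be the set of $\theta$ satisfying the ERC $\lambda_{\max}(\theta)\le\gamma\lambda_{\min}(\theta)$, and let $\mathcal M_K=\{\psi_\theta:\theta\in\Theta_K\}$. Components may coincide. Hence $\mathcal M_K\subseteq\mathcal M_{K+1}$, and allowing zero proportions would add no densities. Put

$$
L(\psi,P)=\int\log\psi\,dP,\qquad L_K(P)=\sup_{\psi\in\mathcal M_K}L(\psi,P).
$$

**Definition 1.** $P$ has a *plateau at $K$* if $L_{K+1}(P)$ is finite and is attained by some $\psi_\theta$ with $\theta\in\Theta_K$ that is not a density of $P$. The plateau is *slack* if $\theta$ can be chosen with $\lambda_{\max}(\theta)<\gamma\lambda_{\min}(\theta)$.

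Empirical distributions are permitted as $P$, so the definition includes the sample maximum likelihood estimator (MLE). We use the Hellinger distance, $H^2(\psi,\psi')=\int(\sqrt\psi-\sqrt{\psi'})^2$, which satisfies $\|\psi-\psi'\|_1\le2H(\psi,\psi')$. The coordinate vectors are $e_1,\dots,e_p$.

### 2.2 Self-decomposability

A random vector $X$ is *self-decomposable* if for every $c\in(0,1)$ there is a $B_c$, independent of $X$, with

$$
X\overset d=\sqrt c\,X+B_c. \tag{1}
$$

In this case $X$ and $B_c$ are infinitely divisible, so their characteristic functions have no zeros. On the real line, the Lévy measure of $X$ is absolutely continuous [18, Sections 7 and 15]. If $X\ge0$, comparing the left endpoints of the supports in (1) gives $B_c\ge0$.

## 3 Strict improvement for general $P$

Fix $\psi=\psi_\theta$ with $\theta\in\Theta_K$ and $L(\psi,P)>-\infty$. Its gradient function [14] is

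$$
D(\mu,\Sigma)=\int\frac{f(x;\mu,\Sigma)}{\psi(x)}\,dP(x).
$$

It satisfies

$$
\sum_{k=1}^K\pi_kD(\mu_k,\Sigma_k)=1. \tag{2}
$$

**Lemma 1.**

(a) If $D(\kappa)>1$, then $L((1-\varepsilon)\psi+\varepsilon f_\kappa,P)>L(\psi,P)$ for small $\varepsilon>0$.

(b) If $D(\cdot,\Sigma)\le1$, then $D(\cdot,\Sigma)$ is continuous.

(c) If $D(\cdot,\Sigma)\equiv1$ and $\varphi$ has no zeros, then $\psi$ is a density of $P$.

*Proof.* For $y\ge-1$ and $\varepsilon\le1/2$, the quantity $\varepsilon^{-1}\log(1+\varepsilon y)$ is at least $-2\log2$, and it increases to $y$ as $\varepsilon\searrow0$. Part (a) follows by monotone convergence with $y=f_\kappa/\psi-1$.

Let $d\Lambda=dP/\psi$ and $f=f(\cdot\,;0,\Sigma)$, so that $D(\cdot,\Sigma)=f*\Lambda$. If this is at most 1, the $\Lambda$-measures of unit balls are uniformly bounded, since $f$ is bounded away from zero on the unit ball. Monotonicity of $g$ and integrability of $f$ give $\sum_{z\in\mathbb Z^p}\sup_{\|x-z\|\le r}f(x)<\infty$ for every $r$. Part (b) follows by dominated convergence.

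For (c), let $\chi$ be continuous with compact support. The function $\chi*\Lambda-\int\chi$ is bounded and continuous, and its convolution with $f$ vanishes. By Wiener's theorem [17, Chapter 9], the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Thus $\chi*\Lambda\equiv\int\chi$ for all such $\chi$, and $\Lambda$ is Lebesgue measure. ∎

**Theorem 1 (Strict improvement).** Let $Y\overset d=\sqrt WZ$, with $W$ self-decomposable and not constant. If $\psi$ is not a density of $P$, then at least one of the following operations strictly increases $L(\psi,P)$:

(a) adding a translate of one of the components, with a small proportion;

(b) dividing all scatter matrices by $1+\varepsilon$, with small $\varepsilon>0$.

In particular, there is no plateau for any $P$, $K$ and $\gamma\ge1$.

*Proof.* Both operations preserve the ERC, so the last statement follows from the first. Suppose that (a) gives no increase. By Lemma 1, every $D(\cdot,\Sigma_k)$ is continuous, at most 1, and not identically 1. Therefore

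$$
m_k(r)=1-\mathrm E\big[D(\mu_k+\sqrt r\,\Sigma_k^{1/2}Z,\Sigma_k)\big]
$$

is continuous and nonnegative on $[0,\infty)$, and positive for $r>0$.

Let $\psi^b$ be $\psi$ with all scatter matrices divided by $b$. By self-decomposability, $W/(1-\varepsilon)\overset d=W+R_\varepsilon$ with $R_\varepsilon\ge0$ independent of $W$. We show that there are $a\in(0,1)$ and $c_1,c_2>0$ such that, for all small $\varepsilon>0$:

**S1** $\Pr[a\le R_\varepsilon\le1/a]\ge c_1\varepsilon$.

**S2** $\int(\psi^{1-\varepsilon}/\psi)\,dP\le1-c_2\varepsilon$.

**S3** $L(\psi^{1+\varepsilon},P)-L(\psi,P)\ge c_2\varepsilon+\frac p2\log(1-\varepsilon^2)$.

The theorem follows from S3.

*Proof of S1.* Let $T=e^{-R_\varepsilon/2}$. Since $\mathrm E[T^\lambda]=\varphi(\lambda/(1-\varepsilon))/\varphi(\lambda)$, we have

$$
\beta(\lambda):=\lim_{\varepsilon\searrow0}\varepsilon^{-1}\mathrm E[1-T^\lambda]=-\lambda\varphi'(\lambda)/\varphi(\lambda),\qquad\lambda>0 .
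$$

The first expression shows that $\beta$ is concave, and the second that it is real analytic. If $2\beta(2)=\beta(1)+\beta(3)$, then $\beta$ is affine on $[1,3]$ and hence everywhere. This gives $\varphi(\lambda)=C\lambda^{-\alpha}e^{-\alpha'\lambda}$, and $\varphi(0+)=1$ forces $\alpha=0$ and $W$ to be constant. Consequently

$$
\varepsilon^{-1}\mathrm E[T(1-T)^2]\longrightarrow2\beta(2)-\beta(1)-\beta(3)>0 .
$$

On the event $R_\varepsilon\notin[a,1/a]$ we have $T(1-T)\le\max\{a,e^{-1/(2a)}\}$. This event therefore contributes at most $\max\{a,e^{-1/(2a)}\}(\beta(1)+o(1))$ to the left side. Taking $a$ small proves S1.

*Proof of S2.* The density $f(\cdot\,;\mu_k,\Sigma_k/(1-\varepsilon))$ is the expectation of $f(\cdot\,;\mu_k+\sqrt{R_\varepsilon}\,\Sigma_k^{1/2}Z,\Sigma_k)$, with $Z$ independent of $R_\varepsilon$. The integral in S2 thus equals $1-\sum_k\pi_k\mathrm E[m_k(R_\varepsilon)]$. Now use S1 and the fact that every $m_k$ has a positive minimum on $[a,1/a]$.

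*Proof of S3.* For fixed $x$, the function $b\mapsto b^{-p/2}\psi^b(x)$ is the Laplace transform of a positive measure, so it is log-convex. Hence $\psi^{1+\varepsilon}\psi^{1-\varepsilon}\ge(1-\varepsilon^2)^{p/2}\psi^2$. Using $\log y\le y-1$,

$$
\log\frac{\psi^{1+\varepsilon}}\psi\ge\frac p2\log(1-\varepsilon^2)+1-\frac{\psi^{1-\varepsilon}}\psi .
$$

Integrate with respect to $P$ and apply S2. ∎

**Corollary 1.** Let the components be Student-t with $\nu>0$ degrees of freedom. Suppose that $\mathrm E_P[\log(1+\|X\|)]<\infty$ and that every set of $K$ points has probability less than $\nu/(\nu+p)$. Then $L_K(P)<L_{K+1}(P)$, unless $P$ has a density in $\mathcal M_K$. In particular, the inequality holds for every data set consisting of $n>K(1+p/\nu)$ distinct points.

*Proof.* Here $W$ is inverse gamma, which is self-decomposable [9]. By Lemma 7 in the Appendix, $L_K(P)$ is finite and attained. Apply Theorem 1. ∎

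*Remark 1.* Theorem 1 does not require $\psi$ to be a global maximizer. At a local maximizer operation (b) gives no increase, so operation (a) must. The theorem also excludes plateaus under any other constraint that both operations preserve, such as equal or diagonal scatter matrices.

The next result includes the Gaussian family. It is a maximum principle for $D$, and it needs room to insert a narrower component. In the Gaussian case the convolution identity behind it is a well-known source of identifiability problems [11].

**Theorem 2.** Let $Y$ be self-decomposable and $\gamma>1$.

(a) No $P$ has a slack plateau. If $p=1$, no $P$ has a plateau.

(b) If $Y$ is Gaussian, no compactly supported $P$ has a plateau.

*Proof.* Suppose that $\theta$ is as in Definition 1. By Lemma 1(a), $D(\cdot,\Sigma)\le1$ for every $\Sigma$ that can be added to $\theta$ without violating the ERC. Together with (2), this gives $D(\mu_k,\Sigma_k)=1$ for all $k$. Choose $k$ so that $\Sigma_k$ has the eigenvalue $\lambda_{\max}(\theta)$.

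In both situations of (a), $c\Sigma_k$ can be added for some $c<1$. By (1),

$$
1=D(\mu_k,\Sigma_k)=\mathrm E\big[D(\mu_k+\Sigma_k^{1/2}B_c,\,c\Sigma_k)\big].
$$

We claim that $B_c$ has support $\mathbb R^p$. It is spherical, nondegenerate and infinitely divisible, so the claim is clear if it has a Gaussian part. Otherwise it has a nondegenerate spherical compound Poisson factor. The support of this factor is the closed group generated by the support of its jumps. For $p\ge2$ the group contains a sphere. For $p=1$ it is uncountable, because the Lévy measure of $B_c$ is dominated by that of $Y$. In either case the group is $\mathbb R^p$, which proves the claim. Lemma 1(b) now gives $D(\cdot,c\Sigma_k)\equiv1$, and Lemma 1(c) gives a contradiction.

For (b), let $\lambda=\lambda_{\max}(\theta)/\gamma$. The matrix $\lambda I_p$ can be added, and $\Delta=\Sigma_k-\lambda I_p$ is positive semi-definite and nonzero. Since $1=\mathrm E[D(\mu_k+\Delta^{1/2}Z,\lambda I_p)]$, the function $D(\cdot,\lambda I_p)$ equals 1 on a line. But it vanishes at infinity if $P$ has compact support. ∎

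## 4 Plateaus of the MLE functional

All plateaus in this section arise by perturbing a member of the model.

**Lemma 2.** Let $\psi_0\in\mathcal M_M$. Let $h\not\equiv0$ be bounded and continuous, and suppose that for some $C<\infty$

$$
\int h\psi_0=0,\qquad\int h\psi\le C\,H^2(\psi,\psi_0)\quad\text{for all }\psi\in\mathcal M_M. \tag{3}
$$

For small $\varepsilon>0$, let $P$ have density $(1+\varepsilon h)\psi_0$. Then $L(\psi_0,P)$ is finite, and $\psi_0$ is the unique maximizer of $L(\cdot,P)$ over $\mathcal M_M$.

*Proof.* Finiteness follows from Assumption 1 and the boundedness of $\rho=1+\varepsilon h$. Since $\log y\le2(\sqrt y-1)$,

$$
\begin{aligned}
L(\psi,P)-L(\psi_0,P)&\le2\int\rho\sqrt{\psi\psi_0}-2=\varepsilon\int h\psi-\int\rho\big(\sqrt\psi-\sqrt{\psi_0}\big)^2\\
&\le(\varepsilon C+\varepsilon\|h\|_\infty-1)\,H^2(\psi,\psi_0).
\end{aligned}
$$

The last factor in parentheses is negative for small $\varepsilon$. ∎

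If $\psi_0\in\mathcal M_K$ with $K<M$, this $P$ has a plateau at each of $K,\dots,M-1$.

### 4.1 Gaussian components

**Theorem 3 (Gaussian plateaus).** Let $Y$ be standard Gaussian, and let $p\ge2$ or $\gamma=1$. Let $K<M$, and let $\psi_0$ be any mixture of $K$ components with covariance matrix $\mathrm{diag}(1,\dots,1,\gamma)$ and with means in $2\pi\sqrt\gamma\,\mathbb Z\,e_p$. Then there is a cosine polynomial $h\not\equiv0$ such that, for small $\varepsilon>0$, the distribution $P$ with density $(1+\varepsilon h(x_1))\psi_0(x)$ satisfies

$$
L(\psi_0,P)=L_K(P)=L_{K+1}(P)=\dots=L_M(P).
$$

*Proof.* We show two statements. The first bounds the cost of using variances below 1, and the second bounds the gain.

**S1** There are an integer $N\ge1$ and $C_1<\infty$ with $(1-\lambda_{\min}(\theta))_+^N\le C_1H^2(\psi_\theta,\psi_0)$ for all $\theta\in\Theta_M$.

**S2** There are a cosine polynomial $h\not\equiv0$ and $C_2<\infty$ such that $v(u,\lambda)=\mathrm E[h(u+\sqrt\lambda Z_1)]$ vanishes on $2\pi\mathbb Z\times\{1\}$ and satisfies $v(u,\lambda)\le C_2(1-\lambda)_+^N$ for all $u\in\mathbb R$ and $\lambda>0$.

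Since $\int h(x_1)\psi_\theta(x)\,dx=\sum_k\pi_kv(\mu_{k,1},\Sigma_{k,11})$, these imply (3), and Lemma 2 applies.

*Proof of S1.* Put $y_0=e^{-1/2}$. Consider the compact semialgebraic set of all $(\pi_k,z_k,y_k)_{k\le M}$ with $(\pi_k)$ in the closed simplex, $z_k$ on the complex unit circle, and $y_k\in[y_0,1]$. On this set define

$$
F_j=\sum_{k=1}^M\pi_kz_k^jy_k^{j^2}-y_0^{j^2}\quad(j\ge1),\qquad G=\min_ky_k-y_0 .
$$

By Dirichlet's approximation theorem there are arbitrarily large $j$ with $\operatorname{Re}z_k^j\ge1/2$ for all $k$. Hence $G>0$ implies $F_j\ne0$ for some $j$. The real and imaginary parts of the $F_j$ are real polynomials. By Hilbert's basis theorem, there is a $J$ such that all $F_j$ vanish wherever $F=\sum_{j\le J}|F_j|^2$ does. So $G$ vanishes wherever $F$ does.

For continuous semialgebraic functions with this property on a compact semialgebraic set, the Łojasiewicz inequality [3, Corollary 2.6.7] gives $G^N\le CF$ for some $N\ge1$ and $C<\infty$.

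Now let $\lambda_{\min}(\theta)=1-s<1$. Take $z_k=\exp(i\mu_{k,p}/\sqrt\gamma)$ and $y_k=\exp(-\Sigma_{k,pp}/(2\gamma))$. The ERC gives $\Sigma_{k,pp}\le\gamma(1-s)$, so $G\ge y_0s/2$. Moreover,

$$
F_j=\int e^{ijx_p/\sqrt\gamma}\,(\psi_\theta-\psi_0)(x)\,dx ,
$$

so $F\le4JH^2(\psi_\theta,\psi_0)$. This proves S1.

*Proof of S2.* Write $v_0(u)=-(1-\cos u)^N=\sum_{j=0}^Na_j\cos ju$, and let $h(u)=\sum_ja_je^{j^2/2}\cos ju$. Then $v(u,1-s)=\sum_ja_je^{j^2s/2}\cos ju$, and in particular $v(\cdot,1)=v_0$.

For $\lambda>1$, $v(\cdot,\lambda)$ is a Gaussian average of $v_0\le0$. For $0\le s<1$, uniformly in $u$,

$$
v(u,1-s)=v_0(u)+\sum_{l=1}^{N-1}\frac{(-s/2)^l}{l!}v_0^{(2l)}(u)+O(s^N).
$$

By periodicity we may assume $|u|\le\pi$. There $v_0(u)\le-cu^{2N}$ and $|v_0^{(2l)}(u)|\le Cu^{2N-2l}$, for some $c,C>0$. Young's inequality gives $s^lu^{2N-2l}\le\delta u^{2N}+C_\delta s^N$ for every $\delta>0$. Taking $\delta$ small proves S2. ∎

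### 4.2 Components that are not self-decomposable

The aim is now a function $h$ whose integral is nonpositive under all components with scatter in a suitable range, including slightly narrower ones. Lemma 3 deals with scalar changes of scale, and Lemmas 4 and 5 extend this to scatter matrices. Lemma 6 shows that only this range matters near $\psi_0$.

Let $w(x)=\min\{x^2,1\}$. For $\mu\in\mathbb R^q$ and $s>0$, with $U$ uniform on the unit sphere of $\mathbb R^q$, define

$$
\Phi_{\mu,s}(r)=\mathrm E[\cos(rU^{\mathsf T}\mu)]\,\varphi(r^2s)-\varphi(r^2),\qquad
\omega(\mu,s)=\mathrm E[w(U^{\mathsf T}\mu)]+w(\log s).
$$

**Lemma 3.** If $Y^{(d)}$ is not self-decomposable, there are an integer $m\ge2$ and a finite signed measure $\sigma$ on $[0,m]$ such that

$$
\int\Phi_{\mu,s}\,d\sigma\le-\omega(\mu,s)\qquad\text{for all }q\ge d,\ \mu\in\mathbb R^q,\ s\ge1-1/m. \tag{4}
$$

The proof uses an approximate, discrete form of a known first passage argument, which shows that exponential functionals of spectrally negative Lévy processes are self-decomposable ([2]; see also [1]). The exit time bound in it is of the type given in [16].

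*Proof.* For $q>d$, the law of $U^{\mathsf T}\mu$ is a mixture of the corresponding laws in dimension $d$, because the first $d$ coordinates of $U$ form a spherical vector. It therefore suffices to treat $q=d$.

Suppose that there is no such $\sigma$ for any $m$. By the Hahn–Banach and Riesz theorems, 0 then lies in the closed convex hull, in $C[0,m]$, of the functions $\Phi_{\mu,s}/\omega(\mu,s)$ with $s\ge1-1/m$ and $(\mu,s)\ne(0,1)$. Take a convex combination of norm at most $m^{-3}$, with weights $\alpha_i$ at the points $(\mu_i,s_i)$. Draw $(\mu_i,s_i)$ with probability proportional to $\alpha_i/\omega(\mu_i,s_i)$, and apply an independent uniformly distributed orthogonal matrix to $\mu_i$. The resulting pair $(V,S)$ satisfies $S\ge1-1/m$ and

$$
\big|\mathrm E[e^{i\xi^{\mathsf T}V}\varphi(S\|\xi\|^2)]-\varphi(\|\xi\|^2)\big|\le am^{-3}\quad\text{for }\|\xi\|\le m, \tag{5}
$$

where $a=\mathrm E[w(e_1^{\mathsf T}V)+w(\log S)]>0$.

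With independent copies $(V_j,S_j)$, define

$$
A_0=1,\quad B_0=0,\qquad A_j=A_{j-1}S_j,\quad B_j=B_{j-1}+A_{j-1}^{1/2}V_j .
$$

Fix $c\in(0,1)$ and consider $m>1/c$. Let $\tau$ be the first $j$ with $A_j\notin(c,m)$ or $|e_1^{\mathsf T}B_j|>m$.

*Step (a): $a\,\mathrm E[\tau]\le17m^2/c$.* Let $T=\min\{\tau,J\}$ for an integer $J$. The function $G(x)=\min\{x^2,9m^2\}$ satisfies

$$
\tfrac12\big(G(x+b)+G(x-b)\big)-G(x)\ge w(b)\qquad\text{for }|x|\le m,\ b\in\mathbb R .
$$

Indeed, the left side equals $b^2$ if $|b|\le2m$, and it is at least $m^2$ otherwise. Since $V$ is symmetric and $A_{j-1}>c$ for $j\le\tau$, summing the expected increments of $G(e_1^{\mathsf T}B_j)$ gives

$$
c\,\mathrm E[w(e_1^{\mathsf T}V)]\,\mathrm E[T]\le9m^2 .
$$

Next, let $\zeta_j$ be $\log S_j$ clipped to $[-m,m]$, and let $\Gamma_j=\zeta_1+\dots+\zeta_j$. For $j<\tau$ we have $|\log A_j|<\log m<m/2$, so no clipping has occurred and $\Gamma_j=\log A_j$. Thus $|\Gamma_T|\le2m$, and Wald's identity gives $|\mathrm E[\zeta_1]|\,\mathrm E[T]\le2m$. Summing the increments of $\Gamma_j^2$ then gives

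$$
\mathrm E[\zeta_1^2]\,\mathrm E[T]=\mathrm E[\Gamma_T^2]-2\,\mathrm E[\zeta_1]\,\mathrm E\Big[\sum_{j<T}\Gamma_j\Big]\le8m^2 .
$$

As $\zeta_1^2\ge w(\log S_1)$, adding the two bounds and letting $J\to\infty$ proves the claim.

*Step (b): passage to the limit.* Let $\|\xi\|\le\sqrt m$ and $N_j=e^{i\xi^{\mathsf T}B_j}\varphi(A_j\|\xi\|^2)$. On $\{j\le\tau\}$, inequality (5) at $A_{j-1}^{1/2}\xi$ bounds the modulus of the conditional mean of $N_j-N_{j-1}$ by $am^{-3}$. By Step (a),

$$
\big|\mathrm E[N_\tau]-\varphi(\|\xi\|^2)\big|\le17/(cm).
$$

Take $Y^{(d)}$ independent of the walk. Then both $B_\tau+A_\tau^{1/2}Y^{(d)}$ and $B_\tau-A_\tau^{1/2}Y^{(d)}$ converge in law to $Y^{(d)}$ as $m\to\infty$. Taking their sum and difference shows that $B_\tau$ and $A_\tau$ are tight.

With probability tending to one, the walk therefore stops because $A_\tau\le c$, and in that case $c(1-1/m)\le A_\tau\le c$. Any subsequential limit in law of $B_\tau$ thus satisfies (1) for $Y^{(d)}$. Since $c$ was arbitrary, $Y^{(d)}$ is self-decomposable, a contradiction. ∎

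With this $\sigma$, for $d\le q\le p$, $x,\mu\in\mathbb R^q$ and a positive definite $q\times q$ matrix $S$, put

$$
h_q(x)=\int\big(\mathrm E[\cos(rU^{\mathsf T}x)]-\varphi(r^2)\big)\,d\sigma(r),\qquad
J_q(\mu,S)=\mathrm E[h_q(\mu+S^{1/2}Y^{(q)})].
$$

The function $h_q$ is bounded and continuous, and $J_q(0,I_q)=0$.

**Lemma 4.** There is a $t\in(0,1/2)$, depending only on the law of $Y^{(d)}$ and not on $p$ or $q$, such that

$$
J_q(\mu,S)\le-\tfrac1{48}\min\{\|\mu\|^2/q,1\}-\mathrm E[w(\log U^{\mathsf T}SU)]
$$

whenever

$$
\lambda_{\min}(S)>1-t\qquad\text{and}\qquad\lambda_{\max}(S)-\lambda_{\min}(S)<2t\sqrt q. \tag{6}
$$

*Proof.* Take $t<1/m$. Let $s=U^{\mathsf T}SU$, and let $s'$ be a copy of $s$ that is independent of $U$. Since $s$ and $s'$ have the same law,

$$
J_q(\mu,S)=\mathrm E\Big[\int\Phi_{\mu,s'}\,d\sigma\Big]+\int\mathrm E\Big[\big(\cos(rU^{\mathsf T}\mu)-1\big)\big(\varphi(r^2s)-\varphi(r^2s')\big)\Big]d\sigma(r).
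$$

By (4), the first term is at most $-\mathrm E[w(U^{\mathsf T}\mu)]-\mathrm E[w(\log s)]$. For $r\le m$ we have $1-\cos rx\le m^2w(x)$. By the Cauchy–Schwarz inequality, the second term is therefore at most

$$
m^2\|\sigma\|\,\|w(U^{\mathsf T}\mu)\|_2\,\|\Delta\|_2,\qquad\Delta=\sup_{0\le r\le m}|\varphi(r^2s)-\varphi(r^2s')| ,
$$

where $\|\sigma\|$ is the total variation norm.

The variable $(U^{\mathsf T}\mu)^2$ has mean $v=\|\mu\|^2/q$ and second moment at most $3v^2$. Hence $\|w(U^{\mathsf T}\mu)\|_2\le\sqrt3\min\{v,1\}$, and the Paley–Zygmund inequality gives $\mathrm E[w(U^{\mathsf T}\mu)]\ge\min\{v,1\}/24$.

If $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $S$ and $\bar\lambda$ is their mean, (6) gives

$$
\mathrm{Var}[s]=\frac2{q(q+2)}\sum_i(\lambda_i-\bar\lambda)^2\le4t^2 .
$$

The function $\varphi$ is continuous and vanishes at infinity, so it is bounded and uniformly continuous. Thus $\|\Delta\|_2\to0$ as $t\to0$, uniformly in $q$ and $S$. Choose $t$ so that $\sqrt3\,m^2\|\sigma\|\,\|\Delta\|_2\le1/48$. ∎

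**Assumption 2.** For some $d\le p$, $Y^{(d)}$ is not self-decomposable, and with $t$ from Lemma 4 one of the following holds:

(a) $\gamma<1+t/2$;

(b) $d=1<p$;

(c) $d<p$ and $\gamma<1+t\sqrt{p-1}$.

Case (a) covers $\gamma$ close to 1 in a given dimension. Case (b) covers every $\gamma$. Case (c) covers every $\gamma$ once the dimension is large enough.

Let $\mathcal E$ be the set of all $(\mu,\Sigma)$ with the eigenvalues of $\Sigma$ in $[1-t/2,\gamma+t/2]$. Put $\kappa_0=(0,\Sigma_0)$ with $\Sigma_0=\mathrm{diag}(1,\dots,1,\gamma_0)$. Here $\gamma_0=1$ in case (a) or if $\gamma=1$. Otherwise $\gamma_0\in(1,\gamma)$ is taken close to $\gamma$. In all cases we can thus arrange that

$$
\gamma_0/\gamma>1-t/2. \tag{7}
$$

**Lemma 5.** Under Assumption 2 there is a bounded continuous $h$ on $\mathbb R^p$ with

$$
\int hf_{\kappa_0}=0,\qquad\int hf_\kappa\le-w(\|\kappa-\kappa_0\|)\quad\text{for all }\kappa\in\mathcal E .
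$$

*Proof.* Let $q=p$, $q=1$ and $q=p-1$ in cases (a), (b) and (c), respectively. The matrix $A_0=(e_1,\dots,e_q)$ satisfies $A_0^{\mathsf T}\Sigma_0A_0=I_q$. For $(\mu,\Sigma)\in\mathcal E$, the matrix $A_0^{\mathsf T}\Sigma A_0$ satisfies (6). Indeed, its eigenvalues are at least $1-t/2$, and their range is zero in case (b) and at most $\gamma-1+t<2t\sqrt q$ otherwise. By compactness, (6) also holds for $A^{\mathsf T}\Sigma A$ for all such $\Sigma$ whenever $A$ is close enough to $A_0$.

By the Gram–Schmidt process, every $a$ near $e_1$ with $a^{\mathsf T}\Sigma_0a=1$ is the first column of such an $A$ with $A^{\mathsf T}\Sigma_0A=I_q$. On a compact set of positive definite matrices, $\mathrm E[w(\log U^{\mathsf T}SU)]$ is at least a positive multiple of $\|S-I_q\|^2$. Lemma 4 therefore gives a $c>0$ such that, on $\mathcal E$,

$$
\int h_q(A^{\mathsf T}x)f_\kappa(x)\,dx=J_q(A^{\mathsf T}\mu,A^{\mathsf T}\Sigma A)\le-c\Big(w(a^{\mathsf T}\mu)+\big(a^{\mathsf T}(\Sigma-\Sigma_0)a\big)^2\Big).
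$$

The integral vanishes at $\kappa_0$.

A quadratic form that vanishes on an open cone is zero. So we can choose finitely many such $a$ for which the matrices $aa^{\mathsf T}$ span the symmetric matrices. These $a$ also span $\mathbb R^p$. A large multiple of the sum of the corresponding functions $h_q(A^{\mathsf T}x)$ has the required properties. ∎

**Lemma 6.** Under Assumption 2, let $\psi_0$ be a finite mixture of translates of $f_{\kappa_0}$. For every $M$ there is an $\eta\in(0,1)$ such that all components of $\theta\in\Theta_M$ lie in $\mathcal E$ whenever $H^2(\psi_\theta,\psi_0)<\eta$.

*Proof.* Let $\theta_j\in\Theta_M$ with $\psi_{\theta_j}\to\psi_0$ in $L^1$. By the ERC, if one eigenvalue tends to infinity or to zero along a subsequence, then all do. In the first case $\psi_{\theta_j}\to0$ uniformly. In the second, its mass concentrates on $M$ balls of vanishing radius. Both are impossible.

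Pass to a subsequence along which the proportions and the scatter matrices converge, and each centre converges or tends to infinity. The pointwise limit represents $\psi_0$ as a mixture whose scatter matrices are among the limits $\Sigma_1,\dots,\Sigma_M$.

For a unit vector $e$, let $s_0=(e^{\mathsf T}\Sigma_0e)^{1/2}$, and let $s_-$ and $s_+$ be the smallest and the largest of the numbers $(e^{\mathsf T}\Sigma_ke)^{1/2}$. Let $C$ bound the norms of the centres in both representations of $\psi_0$. Let $\bar F$ be the survival function of $Y^{(1)}$, which is strictly decreasing. For $x>C$, bounding the $\psi_0$-probability of $\{e^{\mathsf T}X>x\}$ in both representations gives

$$
\bar F\Big(\frac{x+C}{s_0}\Big)\le\bar F\Big(\frac{x-C}{s_+}\Big),\qquad
\bar F\Big(\frac{x+C}{s_-}\Big)\le\bar F\Big(\frac{x-C}{s_0}\Big).
$$

Comparing the arguments and letting $x\to\infty$ yields $s_-\le s_0\le s_+$.

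With $e=e_1$ and $e=e_p$, some limiting eigenvalue is at most 1 and some is at least $\gamma_0$. By the ERC, all of them lie in $[\gamma_0/\gamma,\gamma]$. By (7), this interval is contained in the interior of $[1-t/2,\gamma+t/2]$, and the lemma follows. ∎

**Theorem 4 (Plateaus without self-decomposability).** Under Assumption 2, for every $M\ge2$ there is a $P$ with a positive continuous density that has a plateau at each of $1,\dots,M-1$. These plateaus are slack if $\gamma>1$.

*Proof.* Take $\psi_0=f_{\kappa_0}$, $h$ from Lemma 5 and $\eta$ from Lemma 6. Let $\psi\in\mathcal M_M$. If $H^2(\psi,\psi_0)<\eta$, then $\int h\psi\le0$. Otherwise $\int h\psi\le\|h\|_\infty H^2(\psi,\psi_0)/\eta$. So Lemma 2 applies. Finally, $\gamma_0<\gamma$ if $\gamma>1$. ∎

*Remark 2.* In cases (b) and (c), the same proof works with $h(x)=h_q(x_1,\dots,x_q)$ and any mixture $\psi_0$ of $K<M$ translates of $f_{\kappa_0}$ along $e_p$. Then, as in Theorem 3, $P$ consists of $K$ shifted copies of one perturbed component, which may be placed as far apart as desired. Plateaus therefore also occur for well separated clusters of the kind studied in [7, Section 5].

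## 5 Plateaus in finite samples

For $\gamma>1$, Theorem 2(b) shows that the Gaussian plateaus disappear when $P$ is replaced by an empirical distribution. Without self-decomposability, the quadratic margin in Lemma 5 leads to plateaus that survive this replacement.

**Assumption 3.** The density $f_0(x)=g(\|x\|^2)$ is twice continuously differentiable, and $(1+\|x\|)^j\|\nabla^jf_0(x)\|$ is integrable for $j=1,2$. Furthermore, $g(y)=O(y^{-(p+\nu)/2})$ as $y\to\infty$, for some $\nu>0$.

The first part makes $\kappa\mapsto f_\kappa$ a $C^2$ map into $L^1$. Indeed, its derivatives up to order two are linear combinations, with smooth coefficients, of affine images of the integrable functions $x^\alpha\partial^\beta f_0$ with $|\alpha|\le|\beta|\le2$, and affine maps act continuously on $L^1$. The second part prevents the scatter matrices from degenerating (Lemma 7).

**Theorem 5 (Collapse of the MLE).** Under Assumptions 2 and 3, for every $M$ there are a closed ball $B$ and a distribution $P$ on $B$ with bounded density that have the following property. If distributions $Q_n$ on $B$ converge weakly to $P$, then for all large $n$ the maximum of $L(\psi_\theta,Q_n)$ over $\Theta_M$ is attained, and every maximizer has $M$ identical components.

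In particular, for the empirical distributions $P_n$ of an i.i.d. sample from $P$, almost surely

$$
L_1(P_n)=L_2(P_n)=\dots=L_M(P_n)\qquad\text{for all large }n .
$$

Since $g>0$, this $P$ is not a mixture from the family. Nevertheless, the log-likelihood ratio statistic for one against $M$ components is eventually exactly zero.

*Proof.* If $\gamma=1$, let $\kappa$ range only over pairs whose scatter matrix is a multiple of $I_p$. Take $h$ from Lemma 5, and $\eta$ from Lemma 6 with $\psi_0=f_{\kappa_0}$. For bounded $\rho$, write $u_\rho(\kappa)=\int\rho f_\kappa$.

By Lemma 5, the Hessian of $u_h$ at $\kappa_0$ is negative definite. Choose a closed ball $\mathcal N\subset\mathcal E$ around $\kappa_0$ on which this Hessian stays negative definite, the ERC holds, and $H^2(f_\kappa,f_{\kappa_0})\le\eta/4$. We show:

**S1** There is a $\rho\ge0$, vanishing outside a ball $B$, with $\|\rho\|_\infty(1-\eta/8)<1$ and the following properties. The Hessian of $u_\rho$ is negative definite on $\mathcal N$. The maximum of $u_\rho$ over $\mathcal E$ equals 1 and is attained only at an interior point $\kappa^*$ of $\mathcal N$. Furthermore, $\sup_{\mathcal E\setminus\mathcal N}u_\rho<1$.

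Let $P$ have density $\rho f_{\kappa^*}$, which integrates to $u_\rho(\kappa^*)=1$. Let $\kappa_n$ maximize $L(f_\kappa,Q_n)$ over $\mathcal N$. Then, for large $n$:

**S2** If all components of $\theta$ lie in $\mathcal E$, then $L(\psi_\theta,Q_n)<L(f_{\kappa_n},Q_n)$, unless all of them equal $\kappa_n$.

**S3** If some component of $\theta\in\Theta_M$ lies outside $\mathcal E$, then $L(\psi_\theta,Q_n)<L(f_{\kappa^*},Q_n)$.

S2 and S3 imply the theorem. In their proofs we use that $\int\chi\,dQ_n\to\int\chi\,dP$ uniformly over any bounded equicontinuous class of functions $\chi$ on $B$.

*Proof of S1.* Fix $\varepsilon>0$ with $\varepsilon\|h\|_\infty<\eta/8$, and let $\rho_R=(1+\varepsilon h)\,\mathbb I\{\|x\|\le R\}$. By Lemma 5, there is a $\delta>0$ such that, on $\mathcal E$ outside the interior of $\mathcal N$,

$$
u_{\rho_R}\le1+\varepsilon u_h\le1-\delta .
$$

As $R\to\infty$, we have $u_{\rho_R}\to1+\varepsilon u_h$ in $C^2(\mathcal N)$. This holds because $f_\kappa$ and its first two derivatives range over a compact subset of $L^1$ for $\kappa\in\mathcal N$. In particular $\max_{\mathcal E}u_{\rho_R}\to1$. Take $\rho=\rho_R/\max_{\mathcal E}u_{\rho_R}$ with $R$ large.

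*Proof of S2.* By Jensen's inequality, $L(f_\kappa,P)-L(f_{\kappa^*},P)\le\log u_\rho(\kappa)<0$ for $\kappa\in\mathcal N\setminus\{\kappa^*\}$. Hence $\kappa_n\to\kappa^*$, and $\kappa_n$ is eventually interior to $\mathcal N$.

The functions $D_n(\kappa)=\int(f_\kappa/f_{\kappa_n})\,dQ_n$ converge to $u_\rho$ uniformly on $\mathcal E$, since $f_0$ is uniformly continuous. They also converge in $C^2(\mathcal N)$. For large $n$, $D_n$ is thus strictly concave on $\mathcal N$ and less than 1 on $\mathcal E\setminus\mathcal N$. Moreover $D_n(\kappa_n)=1$, and $\nabla D_n(\kappa_n)=0$ by the likelihood equations for $\kappa_n$. So $D_n<1$ on $\mathcal E\setminus\{\kappa_n\}$. S2 now follows from Jensen's inequality:

$$
L(\psi_\theta,Q_n)-L(f_{\kappa_n},Q_n)\le\log\sum_k\pi_kD_n(\mu_k,\Sigma_k).
$$

*Proof of S3.* Fix $\alpha\in(0,\nu/(\nu+p))$. For small $r$, every union of $M$ balls of radius $2r$ has $P$-probability at most $\alpha/2$. For large $n$, every union of $M$ balls of radius $r$ then has $Q_n$-probability at most $\alpha$. Also, $L(f_{\kappa^*},Q_n)$ is bounded below. By Lemma 7(a), it remains to consider $\theta$ with all eigenvalues in a fixed compact subset of $(0,\infty)$.

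For these $\theta$, the functions $(\psi_\theta/f_{\kappa^*})^{1/2}$ are bounded and equicontinuous on $B$. If a component lies outside $\mathcal E$, Lemma 6 and the triangle inequality give $H^2(\psi_\theta,f_{\kappa^*})\ge\eta/4$. Consequently

$$
\int(\psi_\theta/f_{\kappa^*})^{1/2}dP=\int\rho\sqrt{\psi_\theta f_{\kappa^*}}\le\|\rho\|_\infty(1-\eta/8)<1 .
$$

For large $n$, the integral with respect to $Q_n$ is then below 1 for all such $\theta$ simultaneously. Jensen's inequality proves S3. ∎

## 6 Characterizations and specific models

**Theorem 6 (Characterization).** Let $W>0$ satisfy $\mathrm E[W^{-r}]<\infty$ for all $r>0$, and $\mathrm E[W^\delta]<\infty$ for some $\delta>0$. Consider the families generated by $\sqrt WZ$ in all dimensions, and fix any $K\ge1$ and $\gamma\ge1$.

(a) No distribution in any dimension has a plateau at $K$ if and only if $W$ is self-decomposable and not constant.

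(b) Let $\gamma>1$. No empirical distribution in any dimension has a plateau at $K$ if and only if $W$ is self-decomposable.

For an arbitrary ESD family satisfying Assumption 1, with $p$ and $K$ fixed:

(c) No distribution has a slack plateau at $K$ for any $\gamma>1$ if and only if $Y$ is self-decomposable. For $p=1$, the word "slack" can be omitted.

*Proof.* The "if" parts are Theorems 1 and 2. The "only if" part of (c) is Theorem 4 under Assumption 2(a), with $d=p$ and $M=K+1$. For constant $W$, Theorem 3 provides the plateau required in (a).

It remains to treat $W$ that is not self-decomposable. Assumptions 1 and 3 hold in every dimension. Indeed, the negative moments give smoothness, and

$$
\int(1+\|x\|)^j\|\nabla^jf_0(x)\|\,dx\le C\,\mathrm E[(1+W^{-1/2})^j],\qquad g(y)\le C\,\mathrm E[W^\delta]\,y^{-p/2-\delta}.
$$

The last condition of Assumption 1 follows from $\mathrm E[\log(1+\|Y\|)]<\infty$, by Gibbs' inequality against a Cauchy density.

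Schoenberg's theorem [19] states that if $\chi(\|\xi\|^2)$ is a characteristic function in every dimension, then $\chi$ is the Laplace transform of a probability measure on $[0,\infty)$. If $\sqrt WZ$ were self-decomposable in every dimension, this would apply to $\chi(\lambda)=\varphi(\lambda)/\varphi(c\lambda)$ for all $c\in(0,1)$, and $W$ would be self-decomposable. So $Y^{(d)}$ is not self-decomposable for some $d$. Since $t$ does not depend on $p$, Assumption 2(c) holds for large $p$. Theorem 5 with $M=K+1$ then gives empirical distributions with a plateau at $K$. ∎

*Remark 3 (Specific models).* Inverse gamma, generalized inverse Gaussian, lognormal and Pareto laws are self-decomposable [9, 4]. Theorem 1 therefore covers the Student-t, symmetric generalized hyperbolic, Gaussian-lognormal and slash families.

In the other direction, an infinitely divisible law on the line with $\mathrm E[\exp(\alpha|X|\log|X|)]<\infty$ for all $\alpha>0$ is Gaussian [18, Theorem 26.1]. Hence $Y^{(1)}$ is not self-decomposable for the logistic generator $g(y)\propto e^{-y}/(1+e^{-y})^2$. The same holds for the power exponential generator $g(y)\propto\exp(-y^\beta/2)$ with $\beta>1$, and for the contaminated Gaussian, where $W$ has a fixed two-point law. All three satisfy Assumption 3, so Theorems 4 and 5 apply with $d=1$.

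The three examples of ESDs named in [7] thus behave in three different ways:

| Components | Some $P$ has a plateau | Some data set has a plateau |
|---|---|---|
| Student-t | never | never |
| Gaussian | exactly if $p\ge2$ or $\gamma=1$ | never if $\gamma>1$ |
| Logistic | for all $\gamma$ if $p\ge2$; for $\gamma$ near 1 if $p=1$ | in the same cases |

## 7 Conclusion

Whether a further component must improve a misspecified mixture depends on the component family, and the deciding property is self-decomposability. For Student-t mixtures, the strict monotonicity condition of [7] can be replaced by the explicit conditions of Corollary 1, under which $L_K(P)=L_{K+1}(P)$ means that the $K$-component model is exactly right. For Gaussian mixtures that conclusion is false in general. For logistic and contaminated Gaussian mixtures it can be false even if the sample likelihood is exactly constant over any prescribed finite range of $K$.

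The plateau distributions constructed here are close to a member of the model, and the proofs give no explicit size for the perturbation. We have also not characterized the families without plateaus when both $p$ and $\gamma$ are fixed. Theorem 1 gives a sufficient condition for this, and Theorem 4 gives necessary ones.

## Appendix: Attainment of the maximum

The following is a standard compactness argument. For one component, bounds on point masses of this kind go back to Kent and Tyler [12].

**Lemma 7.** Let $g(y)=O(y^{-(p+\nu)/2})$ as $y\to\infty$, with $\nu>0$.

(a) Suppose that every union of $K$ balls of radius $r$ has $P$-probability at most $\alpha<\nu/(\nu+p)$. Then $L(\psi_\theta,P)\le C-c\,|\log\lambda_{\min}(\theta)|$ on $\Theta_K$, where $c,C>0$ depend only on $g,p,\nu,\gamma,r,\alpha$.

(b) If $L_K(P)>-\infty$ and every set of $K$ points has probability less than $\nu/(\nu+p)$, then $L_K(P)$ is finite and attained.

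*Proof.* Let $\lambda=\lambda_{\min}(\theta)$. Everywhere $\psi_\theta\le g(0)\lambda^{-p/2}$, which proves (a) for $\lambda\ge1$. At distance at least $r$ from all centres, $\psi_\theta\le\lambda^{-p/2}g(r^2/(\gamma\lambda))\le C'\lambda^{\nu/2}$. For $\lambda<1$ this gives

$$
L(\psi_\theta,P)\le C+\tfrac12\big(\nu-(\nu+p)\alpha\big)\log\lambda ,
$$

which completes (a).

In (b), the hypothesis of (a) holds for some $r$ and $\alpha$. Otherwise, letting $r\to0$ and passing to subsequential limits of the centres would produce a set of at most $K$ points with probability at least $\nu/(\nu+p)$. So $L_K(P)<\infty$, and a maximizing sequence has its eigenvalues in a compact subset of $(0,\infty)$.

Along a subsequence, the densities converge pointwise to $b\psi$ with $\psi\in\mathcal M_K$ and $b\in[0,1]$, the components with diverging centres being lost. The densities are uniformly bounded, so Fatou's lemma gives $L_K(P)\le\log b+L(\psi,P)\le L(\psi,P)$. ∎
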